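# On the Complexity of Efficiency Tests for Polyhedral Set-Valued Maps with Applications to Set Containments

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of testing the dual characterizations of weak and proper efficient solutions of convex set-valued problems. The data are rational and polyhedral, auxiliary variables are allowed, and the $p$ criteria are ordered componentwise. The exact test is NP-complete with one decision variable and two criteria. For criteria normalized to the unit interval, we prove two sharp bounds for the test with tolerance $\varepsilon$. For fixed $p\ge2$, it takes time $\varepsilon^{-(p-1)/2}$ times a polynomial, and this exponent is optimal under the strong exponential time hypothesis. For unbounded $p$, it takes polynomial time if $\varepsilon\ge1/2$ and is NP-hard for every fixed $\varepsilon<1/2$.

**Keywords** Set containment · Set-valued optimization · Optimality conditions · Computational complexity

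**Mathematics Subject Classification** 49J53 · 90C29 · 90C46 · 90C60

## 1 Introduction

Dual characterizations of set containments, as developed by Mangasarian [1] and Jeyakumar [2], replace a statement about all feasible points by the existence of multipliers. Sisarat, Wangkeeree and Lee [3] extended them to sets described by cone-convex set-valued maps. They deduced that a feasible point $\bar x$ is a weak efficient solution, in the sense of the vector criterion, exactly when

$$(0,-\langle\lambda,\bar y\rangle)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*+\operatorname{cl}C(G,S) \tag{1}$$

for some value $\bar y\in F(\bar x)$ and some normalized multiplier $\lambda$. Strictly positive multipliers characterize proper efficient solutions. The notation is recalled in Sect. 2.

For a single-valued objective, $\bar y$ is given and (1) is a convex condition on $\lambda$. With linear data, efficiency is then decided by one linear program [4]. For a set-valued objective, $\bar y$ and $\lambda$ must be found together. It is natural to ask whether (1) can be replaced by a tractable condition, at least approximately.

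We answer this question for polyhedral maps with values in $\mathbb R^p$ ordered by $\mathbb R^p_+$. Such maps are standard in computational set optimization; see [5], where a different solution concept is used. Let $\gamma$ be the least amount by which (1) must be relaxed in order to hold. For rational data with criteria normalized to $[0,1]$, we prove the following.

- For fixed $p\ge2$, the cases $\gamma=0$ and $\gamma>\varepsilon$ can be distinguished in time $\varepsilon^{-(p-1)/2}$ times a polynomial. When $F$ may be described with auxiliary variables, the exponent cannot be lowered unless the strong exponential time hypothesis fails (Theorem 1).
- Without any complexity hypothesis, a deterministic test that sees $F$ only through the sets $\operatorname{epi}(\varphi_{\lambda\circ F})^*$ needs at least $(103\varepsilon)^{-(p-1)/2}$ multipliers, for $p\ge2$ and $\varepsilon<1/103$ (Theorem 2).
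- For unbounded $p$ and fixed rational $0\le a<b$, distinguishing $\gamma\le a$ from $\gamma>b$ takes polynomial time if $b\ge(1+a)/2$ and is NP-hard otherwise (Theorem 3).

All three lower bounds hold with the feasible set $[0,1]$.

The closest earlier results are of two kinds. In variable dimension, containment is coNP-complete for certain representations of polytopes [6] and for projections of polyhedra [7], and so is control invariance of polytopes [8]. With very few nonconvex directions, NP-hardness is known for quadratic programs with one negative eigenvalue [9], linear multiplicative programs [10], bilevel linear programs with one upper-level variable [11], and linear programs with a parametric constraint matrix [12]. These results make some hardness of (1) plausible, but they do not give the optimal exponent or the exact threshold. To our knowledge, both are new.

Several tools are borrowed. Our algorithm for fixed $p$ adapts the approximation of convex bodies due to Dudley [13] and Bronshtein and Ivanov [14]; a similar rate appears in Vavasis's method for quadratic programming [15]. The matching lower bound uses a Klee–Minty cube with a large planar shadow [16], the tent-map expansion of the square function (see, e.g., [17]), and Balas's formulation for unions of polytopes [18]. The threshold rests on the hardness of label cover [19]. Two-prover games of this kind were applied to max–min covering problems in [20].

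Section 2 fixes the setting. Section 3 gives the algorithms, and Sect. 4 proves the lower bounds. Section 5 draws the consequences for exact characterizations of efficiency and of set containments. Section 6 concludes.

## 2 Notations and Preliminaries

Throughout, $K:=\mathbb R^p_+$, $e:=(1,\dots,1)$ and $\Lambda:=\{\lambda\in K:\langle\lambda,e\rangle=1\}$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For $F:\mathbb R^n\rightrightarrows\mathbb R^p$, put

$$\varphi_{\lambda\circ F}(x):=\inf\{\langle\lambda,y\rangle:y\in F(x)\},\qquad F(A):=\bigcup_{x\in A}F(x).$$

### 2.1 Polyhedral Set-Valued Problems

We consider the problem

$$\operatorname{Min}_K F(x)\quad\text{s.t.}\quad x\in A:=\{x\in\mathbb R^n:G(x)\cap-S\ne\emptyset\},$$

where $G(x):=\{Bx-h\}$, $S:=\mathbb R^m_+$, and

$$F(x):=\{y\in\mathbb R^p:D_1x+D_2y+D_3w\le c\ \text{ for some }w\in\mathbb R^r\}. \tag{2}$$

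The coordinates of $w$ are the *auxiliary variables*. They may be viewed as uncertain parameters.

An *instance* consists of rational data of this form and a rational point $\bar x\in A$, such that every $F(x)$, $x\in\mathbb R^n$, is nonempty and bounded below in each coordinate. These requirements can be checked by linear programming, using recession cones. The functions $\varphi_{\lambda\circ F}$, $\lambda\in K$, are then finite and convex, so every instance satisfies the hypotheses of [3, Theorems 4 and 5]. The characteristic cone

$$C(G,S):=\bigcup_{\mu\ge0}\operatorname{epi}(\varphi_{\mu\circ G})^*,$$

where $^*$ denotes the Fenchel conjugate, is finitely generated and hence closed.

**Definition 1** The point $\bar x$ is a *weak efficient solution* if $(F(A)-\bar y)\cap-\operatorname{int}K=\emptyset$ for some $\bar y\in F(\bar x)$. It is a *proper efficient solution* if $(F(A)-\bar y)\cap-\widehat K=\{0\}$ for some $\bar y\in F(\bar x)$ and some convex cone $\widehat K$ with $K\setminus\{0\}\subseteq\operatorname{int}\widehat K$.

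Put $v(\lambda):=\inf_{x\in A}\varphi_{\lambda\circ F}(x)$. By [3, Lemma 1 and Proposition 2], the set on the right of (1) is $\operatorname{epi}(\varphi_{\lambda\circ F}+\delta_A)^*$, where $\delta_A$ is the indicator function of $A$. Hence

$$(0,\varepsilon-\langle\lambda,\bar y\rangle)\in\operatorname{epi}(\varphi_{\lambda\circ F})^*+\operatorname{cl}C(G,S)\iff\langle\lambda,\bar y\rangle\le v(\lambda)+\varepsilon. \tag{3}$$

**Lemma 1** [3, Theorems 4 and 5] *The point $\bar x$ is a weak efficient solution if and only if $\langle\lambda,\bar y\rangle=v(\lambda)$ for some $\bar y\in F(\bar x)$ and $\lambda\in\Lambda$. It is a proper efficient solution if and only if this holds with all coordinates of $\lambda$ positive.*

Every Pareto minimal point of a polyhedron minimizes a strictly positive linear function over it [21]. Thus $\bar x$ is a proper efficient solution exactly when $F(\bar x)$ contains a Pareto minimal point of $F(A)$.

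**Definition 2** The *efficiency gap* of an instance is

$$\gamma:=\inf_{\lambda\in\Lambda}\{\varphi_{\lambda\circ F}(\bar x)-v(\lambda)\}\in[0,+\infty].$$

Equivalently, $\gamma$ is the infimum of the $\varepsilon$ for which the conditions in (3) hold with some $\bar y\in F(\bar x)$ and $\lambda\in\Lambda$. The instance is *normalized* if

$$F(x)\subseteq\big(F(x)\cap[0,1]^p\big)+K\quad\text{for all }x\in A.$$

For $0\le a<b$, the problem $\mathrm{Gap}(a,b)$ is the following: given a normalized instance with $\gamma\le a$ or $\gamma>b$, decide which case holds.

If $A$ is bounded, the graph of $F$ over $A$ is the sum of a polytope and a subcone of $\{0\}\times K$. Such an instance can therefore be normalized by translating and rescaling the criteria.

### 2.2 Complexity

We write $L$ for the binary length of the input, including the tolerance when it is not fixed. Linear and convex quadratic programs can be solved exactly in polynomial time [22,23].

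The *strong exponential time hypothesis* (SETH) states that for each $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$ [24]. The *exponential time hypothesis* (ETH) implies that 3-SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [25].

A *label cover instance* consists of a bipartite graph $(I,J,E)$ without isolated vertices, finite alphabets $\Sigma,\Sigma'$, and a map $\pi_{ij}:\Sigma'\to\Sigma$ for each edge $(i,j)$. Labelings $\alpha:I\to\Sigma$ and $\beta:J\to\Sigma'$ *satisfy* this edge if $\pi_{ij}(\beta(j))=\alpha(i)$. The *value* is the largest fraction of edges satisfied by a pair of labelings.

**Lemma 2** [19] *For each fixed $\delta\in\,]0,1[$, there is a polynomial-time reduction from 3-CNF formulas with $N$ clauses to label cover instances with $N^{1+o(1)}$ edges and alphabets of bounded size. The value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.*

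## 3 Calculus of the Efficiency Gap

Let $V$ be the set of vertices of $F(\bar x)+K$. The recession cone of this polyhedron is $K$, so

$$F(\bar x)+K=\operatorname{conv}V+K.$$

A point $y+k$ with $y\in F(\bar x)$ and $k\in K\setminus\{0\}$ is the midpoint of $y$ and $y+2k$, and so is not a vertex. Hence $V\subseteq F(\bar x)$, and $V\subseteq[0,1]^p$ if the instance is normalized.

We use the nondecreasing function

$$g(y):=\sup\{t\in\mathbb R:y-te\in F(A)+K\}.$$

Each of its values is computed by one linear program.

**Proposition 1** *For every instance,*

$$g(y)=\min_{\lambda\in\Lambda}\{\langle\lambda,y\rangle-v(\lambda)\}\quad\text{and}\quad\gamma=\min_{y\in F(\bar x)}g(y)=\min_{y\in V}g(y).$$

*Moreover, $\bar x$ is a weak efficient solution if and only if $\gamma=0$.*

*Proof* If $y-te\in F(A)+K$, then $t\le\langle\lambda,y\rangle-v(\lambda)$ for all $\lambda\in\Lambda$. If $F(A)+K=\mathbb R^p$, both sides of the first formula are $+\infty$. Otherwise, this polyhedron is defined by finitely many inequalities $\langle\lambda^j,\cdot\rangle\ge v(\lambda^j)$ with $\lambda^j\in\Lambda$, and $g(y)=\min_j\{\langle\lambda^j,y\rangle-v(\lambda^j)\}$. This proves the first formula.

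The second follows by exchanging the minima, since $\varphi_{\lambda\circ F}(\bar x)=\min_{y\in V}\langle\lambda,y\rangle$. All minima are attained, so Lemma 1 gives the last assertion. □

**Proposition 2** *Deciding whether $\bar x$ is a weak (resp. proper) efficient solution belongs to NP. It takes polynomial time if $p=1$, or if both $p$ and $r$ are bounded.*

*Proof* In Lemma 1, we may take $\bar y\in V$. For a given $\bar y\in F(\bar x)$, weak minimality means $g(\bar y)=0$. Pareto minimality means

$$\min\{\langle e,y\rangle:y\in F(A),\ y\le\bar y\}=\langle e,\bar y\rangle.$$

These conditions, and membership in $F(\bar x)$, are checked by linear programming.

Let $\Omega:=\{(y,w):D_1\bar x+D_2y+D_3w\le c\}$. Each $\bar y\in V$ is the unique minimizer of a linear function over $F(\bar x)$. Therefore $\{(y,w)\in\Omega:y=\bar y\}$ is a face of $\Omega$, and it contains a minimal face. A minimal face is the solution set of at most $p+r$ of the defining inequalities taken as equations [22].

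Thus $\bar y$ has polynomial length. For bounded $p+r$, enumerating these systems produces a polynomially long list of points of $F(\bar x)$ that contains $V$. For $p=1$, we have $V=\{\min F(\bar x)\}$. □

The *ideal point* $y^\circ$ of $F(\bar x)$ has coordinates $y_i^\circ:=\min\{y_i:y\in F(\bar x)\}$. If $y^\circ\in F(\bar x)$, then $\gamma=g(y^\circ)$. This is the situation described for the constraint map by Assumption (A1) of [3]. In general, the ideal point gives the following estimate.

**Proposition 3** *Every normalized instance satisfies*

$$g(y^\circ)\le\gamma\le\frac{1+g(y^\circ)}2.$$

*Proof* The first inequality holds because $g$ is nondecreasing. Since $F(A)\subseteq K$, the gap is finite, and every $y\in F(\bar x)$ satisfies $y-\gamma e\in F(A)+K\subseteq K$. Hence $y^\circ\ge\gamma e$. For $y\in F(\bar x)\cap[0,1]^p$, we get

$$y-\gamma e\le(1-\gamma)e\le y^\circ-(2\gamma-1)e.$$

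Therefore $g(y^\circ)\ge2\gamma-1$. □

**Proposition 4** *Let $p\ge2$, and let $\varepsilon\in\,]0,1]$ be rational. For a normalized instance, a number in $[\gamma,\gamma+\varepsilon]$ can be computed in time $(18/\sqrt\varepsilon)^{p-1}\operatorname{poly}(L)$.*

*Proof* Put $d:=p-1$, $k:=\lceil\varepsilon^{-1/2}\rceil$ and

$$Z:=\{z\in(2/k)\mathbb Z^d:\|z\|_1\le2d\}.$$

Then

$$|Z|\le2^d\binom{dk+d}{d}\le(6(k+1))^d\le(18/\sqrt\varepsilon)^d.$$

Write $\hat y:=(y_1-y_p,\dots,y_d-y_p)$. For each $z\in Z$, compute a solution $y^z$ of the convex quadratic program

$$\min\Big\{y_p+\frac1{2d}\|\hat y-z\|^2:y\in F(\bar x)\Big\}.$$

A solution exists because the objective has bounded sublevel sets on $K$. Return $\min_{z\in Z}g(y^z)$, which is at least $\gamma$.

By Proposition 1, there are $\bar y\in V\subseteq[0,1]^p$ and $\lambda\in\Lambda$ with $\gamma=\langle\lambda,\bar y\rangle-v(\lambda)$. Put

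$$\bar z:=\hat{\bar y}-d(\lambda_1,\dots,\lambda_d).$$

Then $\|\bar z\|_1\le2d$. Rounding its coordinates toward zero gives $z\in Z$ with $\|z-\bar z\|^2\le4d/k^2$.

Let $y:=y^z$ and $\Delta:=\hat y-\hat{\bar y}$. Optimality of $y$ gives $y_p-\bar y_p\le-\langle\hat y-z,\Delta\rangle/d$. Consequently,

$$\langle\lambda,y-\bar y\rangle=y_p-\bar y_p+\frac{\langle\hat{\bar y}-\bar z,\Delta\rangle}{d}\le\frac{\langle z-\bar z-\Delta,\Delta\rangle}{d}\le\frac{\|z-\bar z\|^2}{4d}\le\varepsilon.$$

Hence $g(y)\le\langle\lambda,y\rangle-v(\lambda)\le\gamma+\varepsilon$. □

## 4 Lower Bounds for Efficiency Tests

This section gives lower bounds that match Propositions 3 and 4. In every construction, $n=1$, $A=[0,1]$ and $\bar x=0$.

For nonempty rational polytopes $P_0,P_1\subseteq[0,1]^p$, define

$$F(x):=\{(1-\tau)y^0+\tau y^1+se:\ y^0\in P_0,\ y^1\in P_1,\ \tau\in[0,1],\ s\ge|x-\tau|\}. \tag{4}$$

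Put $h_i(\lambda):=\min_{y\in P_i}\langle\lambda,y\rangle$ for $i=0,1$.

**Lemma 3** *Formula (4) defines a normalized instance. For $\lambda\in\Lambda$,*

$$\varphi_{\lambda\circ F}(x)=\min_{\tau\in[0,1]}\{(1-\tau)h_0(\lambda)+\tau h_1(\lambda)+|x-\tau|\}. \tag{5}$$

*Moreover, $\varphi_{\lambda\circ F}(0)=h_0(\lambda)$ and $v(\lambda)=\min\{h_0(\lambda),h_1(\lambda)\}$.*

*Proof* The pairs $(\tau,(1-\tau)y^0+\tau y^1)$ form the polytope $\operatorname{conv}\big((\{0\}\times P_0)\cup(\{1\}\times P_1)\big)$. Hence $F$ has the form (2). Its values are nonempty and bounded below, and (5) is immediate.

The coordinates of $y^0-y^1$ lie in $[-1,1]$, so

$$(1-\tau)y^0+\tau y^1+|x-\tau|e\ge(1-x)y^0+xy^1.$$

For $x\in[0,1]$, the right side belongs to $F(x)\cap[0,1]^p$. Thus the instance is normalized, and $\varphi_{\lambda\circ F}(x)=(1-x)h_0(\lambda)+xh_1(\lambda)$ on $[0,1]$. □

**Example 1** Let $P_0:=\operatorname{conv}\{(0,1),(1,0)\}$ and $P_1:=\{(1/4,1/4)\}$. A multiplier $\lambda\in\Lambda$ satisfies (1) for some $\bar y\in F(0)$ exactly when $\min\{\lambda_1,\lambda_2\}\le1/4$. These multipliers form two disjoint segments, whereas for a single-valued objective they form a convex set.

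Next we place the vertices of both polytopes on paraboloids. Let $d:=p-1\ge1$ and

$$Y(t):=\tfrac12\big(1-t_1,\dots,1-t_d,\ \|t\|^2/d\big),\qquad t\in\,]0,1]^d.$$

Let $T\subseteq\,]0,1]^d$ be a finite set of at least two rational points, and let $\emptyset\ne T'\subseteq T$. Put

$$\eta:=\frac1{6d}\min\{\|t-t'\|^2:t,t'\in T,\ t\ne t'\}\le\frac16.$$

We denote by $F_{T,T'}$ the map (4) with

$$P_0:=\operatorname{conv}Y(T)+\eta e,\qquad P_1:=\operatorname{conv}Y(T').$$

**Lemma 4** *For $F_{T,T'}$, we have $\gamma=\eta$ if $T'=T$. If $T'\ne T$, then $\bar x=0$ is a proper efficient solution.*

*Proof* If $T'=T$, then $h_0-h_1=\eta$ on $\Lambda$, and Lemma 3 gives $\gamma=\eta$.

Otherwise, take $t\in T\setminus T'$ and $\lambda^t:=(2t,d)/(2\|t\|_1+d)$. This multiplier belongs to $\Lambda$ and has positive coordinates. For $t'\in T\setminus\{t\}$,

$$\langle\lambda^t,Y(t')-Y(t)\rangle=\frac{\|t'-t\|^2}{2(2\|t\|_1+d)}\ge\eta. \tag{6}$$

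Thus $h_0(\lambda^t)=\langle\lambda^t,Y(t)\rangle+\eta\le h_1(\lambda^t)$. Lemmas 1 and 3 complete the proof. □

We now describe exponentially large sets $T$ and $T'$ by few inequalities. Let $\nu$ be a partial assignment of values $0,1$ to the indices $1,\dots,M$. Let $D(\nu)$ be the polytope of all $\xi=(\xi_0,\dots,\xi_M)$ with

$$\xi_M=\tfrac12,\qquad\tfrac12\xi_j\le\xi_{j-1}\le1-\tfrac12\xi_j\quad(j=1,\dots,M),$$

where the left inequality is an equation if $\nu(j)=0$, and the right one is an equation if $\nu(j)=1$. For a full assignment $\omega$, the set $D(\omega)$ is a single point $\xi^\omega$. Put

$$q(\xi):=\xi_0-\sum_{j=1}^M4^{-j}\xi_j-4^{-M-1},\qquad T_M:=\Big\{\frac{2i-1}{2^{M+1}}:1\le i\le2^M\Big\}.$$

The next lemma is a variant of known facts [16,17]. We include its short proof.

**Lemma 5** *The following statements hold:*

*(i) $D(\nu)=\operatorname{conv}\{\xi^\omega:\omega\text{ extends }\nu\}$;*

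*(ii) $\omega\mapsto\xi^\omega_0$ is a bijection from $\{0,1\}^M$ onto $T_M$;*

*(iii) $q(\xi^\omega)=(\xi_0^\omega)^2$ for every $\omega$.*

*Proof* We prove (i) and (ii) by induction, the case $M=0$ being trivial. For $\xi\in D(\nu)$, write

$$\xi_0=(1-\theta)\tfrac12\xi_1+\theta(1-\tfrac12\xi_1)$$

with $\theta\in[0,1]$, taking $\theta=\nu(1)$ when $\nu(1)$ is defined. Both endpoints are affine in $\xi_1$. Hence a convex decomposition of $(\xi_1,\dots,\xi_M)$ given by the induction hypothesis yields the required decomposition of $\xi$. The reverse inclusion is clear.

For (ii), the maps $t\mapsto t/2$ and $t\mapsto1-t/2$ send $T_{M-1}$ bijectively onto the lower and upper halves of $T_M$.

For (iii), either choice of $\xi_{j-1}$ satisfies

$$\xi_{j-1}(1-\xi_{j-1})=\tfrac14\xi_j+\tfrac14\xi_j(1-\xi_j).$$

Iterating this identity and using $\xi_M=1/2$ gives the result. □

**Proposition 5** *Fix $p\ge2$, and let $T:=(T_M)^d$ with $M\ge1$. Consider a CNF formula on $dM$ variables with at least one clause and no tautological clause. In polynomial time, one can construct a description (2) of a map $F_{T,T'}$ such that $T'\ne T$ exactly when the formula is satisfiable. Here $\eta=4^{-M}/(6d)$.*

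*Proof* Divide the variables into $d$ blocks of length $M$. Lemma 5(ii) identifies assignments with points of $T$. Let $T'$ consist of the assignments that falsify the formula. It is nonempty.

Number the clauses $1,\dots,C$. An assignment falsifies clause $l$ exactly when it extends a certain partial assignment $(\nu_l^1,\dots,\nu_l^d)$. Put

$$Q_0:=D(\emptyset)^d,\qquad Q_l:=D(\nu_l^1)\times\dots\times D(\nu_l^d)\quad(1\le l\le C).$$

Define the affine map

$$\Psi(\xi^1,\dots,\xi^d):=\tfrac12\Big(1-\xi^1_0,\dots,1-\xi^d_0,\ \frac1d\sum_{i=1}^dq(\xi^i)\Big).$$

By Lemma 5,

$$\operatorname{conv}Y(T)=\Psi(Q_0),\qquad\operatorname{conv}Y(T')=\Psi\Big(\operatorname{conv}\bigcup_{l=1}^CQ_l\Big).$$

Write $Q_l=\{\zeta:H_l\zeta\le c_l\}$, with $O(dM)$ inequalities. Since $Q_l$ is nonempty and bounded, $\{\zeta:H_l\zeta\le\tau c_l\}=\tau Q_l$ for every $\tau\ge0$. As in [18], it follows that $y\in F_{T,T'}(x)$ exactly when the system

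$$\tau_l\ge0,\quad H_l\zeta^l\le\tau_lc_l\quad(0\le l\le C),\qquad\sum_{l=0}^C\tau_l=1,$$

$$s\ge|x-1+\tau_0|,\qquad y=\Psi\Big(\sum_{l=0}^C\zeta^l\Big)+(\eta\tau_0+s)e$$

has a solution. This is a linear system of polynomial length. □

**Theorem 1** [Optimal exponent] *Fix $p\ge2$, and let the rational tolerance $\varepsilon\in\,]0,1]$ be part of the input. The number of auxiliary variables is unrestricted.*

*(i) $\mathrm{Gap}(0,\varepsilon)$ can be solved in time $\varepsilon^{-(p-1)/2}\operatorname{poly}(L)$.*

*(ii) Under SETH, it cannot be solved in time $\varepsilon^{-(p-1)/2+\delta}\operatorname{poly}(L)$ for any $\delta>0$. This remains true if $A=[0,1]$ and $\bar x$ is promised to be a proper efficient solution whenever $\gamma=0$.*

*Proof* Statement (i) follows from Proposition 4.

For (ii), we may assume that $\delta<d/2$. Take a CNF formula on $N$ variables and delete its tautological clauses. If none remain, it is satisfiable. Otherwise, add unused variables to reach $dM$ variables, where $M:=\lceil N/d\rceil$. Apply Proposition 5 and put $\varepsilon:=\eta/2$.

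By Lemma 4, a satisfiable formula gives a proper efficient solution, and an unsatisfiable one gives $\gamma>\varepsilon$. The assumed algorithm would decide satisfiability in time

$$(12d\cdot4^M)^{d/2-\delta}\operatorname{poly}(L)=2^{(1-2\delta/d)N}\operatorname{poly}(L).$$

The exponent does not depend on the width of the clauses, which contradicts SETH. □

If every value $F(x)$ has a least element, then $\varphi_{\lambda\circ F}$ is linear in $\lambda\in K$. In that case, $p$ multipliers determine all the sets $\operatorname{epi}(\varphi_{\lambda\circ F})^*$. For general values, we have the following unconditional bound.

**Theorem 2** [Number of multipliers] *Let $p\ge2$ and $0<\varepsilon<1/103$. Suppose that a deterministic procedure solves $\mathrm{Gap}(0,\varepsilon)$ for $A=[0,1]$ and $\bar x=0$. Suppose also that it learns about $F$ only by choosing multipliers $\lambda\in K$, possibly adaptively, and receiving $\operatorname{epi}(\varphi_{\lambda\circ F})^*$. Then it uses at least $(103\varepsilon)^{-(p-1)/2}$ multipliers on some instance.*

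*Proof* Let $T$ be a maximal set of rational points of $]0,1]^d$ with pairwise distances greater than $R:=\sqrt{6d\varepsilon}$. It is finite, and the closed balls of radius $R$ around its points cover $[0,1]^d$. Each ball has volume at most

$$\big(2\pi\exp(1)R^2/d\big)^{d/2}\le(103\varepsilon)^{d/2}.$$

Hence $|T|\ge(103\varepsilon)^{-d/2}>1$, and $\eta>\varepsilon$.

Run the procedure on $F_{T,T}$, and suppose that it uses fewer than $|T|$ multipliers. Then some $t\in T$ is not the unique minimizer of $\langle\lambda,Y(\cdot)\rangle$ over $T$ for any of them. Replacing $T'=T$ by $T\setminus\{t\}$ leaves $h_0(\lambda)$ and $h_1(\lambda)$ unchanged for each of these multipliers.

By (5) and positive homogeneity in $\lambda$, the procedure receives the same answers on both instances. By Lemma 4, their gaps are $\eta$ and $0$, a contradiction. □

We now let the number of criteria grow. The next theorem shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test separates a pair of fixed tolerances that the ideal point does not already separate.

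**Theorem 3** [Exact threshold] *Fix rational numbers $0\le a<b$, and let $p$ be part of the input.*

*(i) If $b\ge(1+a)/2$, then $\mathrm{Gap}(a,b)$ is solved by $p+1$ linear programs.*

*(ii) If $b<(1+a)/2$, then $\mathrm{Gap}(a,b)$ is NP-hard, even with $A=[0,1]$ and no auxiliary variables. Under ETH, it cannot be solved in time $2^{p^{1-\sigma}}\operatorname{poly}(L)$ for any $\sigma>0$. For $a=0$, both assertions remain true if $\bar x$ is promised to be a proper efficient solution whenever $\gamma=0$.*

*Proof* (i) Compute $y^\circ$ and $g(y^\circ)$. By Proposition 3, $\gamma\le a$ implies $g(y^\circ)\le a$, while $\gamma>b$ implies $g(y^\circ)>2b-1\ge a$.

(ii) Choose a rational $\rho$ with $b<\rho<(1+a)/2$. Then $0<\rho-a<1-\rho$. Choose a rational $\kappa$ with $\rho-a<\kappa<1-\rho$, and define $\delta\in\,]0,1[$ by

$$\kappa(1-\delta)=\rho-a. \tag{7}$$

Take a label cover instance given by Lemma 2 for this $\delta$.

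*Construction.* Let $W$ be the polytope of all $(u,w)\in\mathbb R^{I\times\Sigma}\times\mathbb R^J$ such that

$$u\ge0,\qquad\sum_{k\in\Sigma}u_{ik}=1\quad(i\in I),$$

$$\frac1{\deg j}\sum_{i:(i,j)\in E}u_{i,\pi_{ij}(l)}\le w_j\le1\quad(j\in J,\ l\in\Sigma').$$

Write $\bar w:=|E|^{-1}\sum_j(\deg j)w_j\in[0,1]$, and let $\mathbf 1$ denote a vector of ones. With $p:=|I||\Sigma|+|J|$, define

$$F(x):=\big\{(1-\rho)(\mathbf 1-u,w)+se:\ (u,w)\in W,\ s\ge\rho(1-x),\ s\ge\kappa(\bar w-\delta)\big\}.$$

The values are nonempty and bounded below. For $x\in[0,1]$, the least allowed $s$ lies in $[0,\rho]$ by (7). The instance is therefore normalized.

For any fixed $i\in I$, a point $y$ of the above form satisfies

$$\sum_{k\in\Sigma}y_{ik}=(1-\rho)(|\Sigma|-1)+|\Sigma|s.$$

Thus $s$, and then $u$ and $w$, are affine functions of $y$. Substituting them gives a description (2) of polynomial length with $r=0$.

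*Value at most $\delta$.* Let $y\in F(0)$ correspond to $(u,w,s)$, so that $s\ge\rho$. For each $j$, choose $\beta(j)\in\Sigma'$ to maximize

$$\frac1{\deg j}\sum_{i:(i,j)\in E}u_{i,\pi_{ij}(\beta(j))},$$

and call the maximum $w'_j$. Then $(u,w')\in W$ and $w'\le w$.

Choose each label $\alpha(i)$ at random with distribution $(u_{ik})_{k\in\Sigma}$. The expected fraction of edges satisfied by $(\alpha,\beta)$ is $\overline{w'}$, so $\overline{w'}\le\delta$. Hence

$$y':=(1-\rho)(\mathbf 1-u,w')\in F(1),\qquad y'\le y-\rho e.$$

Thus $g(y)\ge\rho$ for all $y\in F(0)$, and $\gamma\ge\rho>b$.

*Value $1$.* Let $(\alpha,\beta)$ satisfy all edges. Put $u^*_{ik}:=1$ if $k=\alpha(i)$ and $u^*_{ik}:=0$ otherwise. The triple $(u^*,\mathbf 1,\rho)$ gives a point $y^*\in F(0)$. Define $\lambda\in\Lambda$ by

$$\lambda_{ik}:=\frac{\deg i}{|E|}\,u^*_{ik},\qquad\lambda_j:=0\quad(j\in J).$$

Then $\langle\lambda,y^*\rangle=\rho$.

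Let $y\in F(A)$ correspond to $(u,w,s)$. Since all edges are satisfied,

$$\theta:=\sum_{i\in I}\frac{\deg i}{|E|}\,u_{i,\alpha(i)}=\frac1{|E|}\sum_{(i,j)\in E}u_{i,\pi_{ij}(\beta(j))}\le\bar w\le1.$$

Using (7), we obtain

$$\langle\lambda,y\rangle=(1-\rho)(1-\theta)+s\ge(1-\rho)(1-\theta)+\kappa(\theta-\delta)=\rho-a+(1-\rho-\kappa)(1-\theta).$$

Hence $v(\lambda)\ge\rho-a$, and $\gamma\le a$.

If $a=0$, the equality $\langle\lambda,y\rangle=\rho$ forces $\theta=1$, and then $u=u^*$, $w=\mathbf 1$ and $s=\rho$. So $y^*$ is the unique minimizer of $\langle\lambda,\cdot\rangle$ over $F(A)$. It is therefore Pareto minimal, and $\bar x$ is a proper efficient solution.

This proves NP-hardness. Finally, $p\le N^{1+o(1)}$ by Lemma 2. A running time of $2^{p^{1-\sigma}}\operatorname{poly}(L)$ would thus solve 3-SAT in time $2^{o(N)}$. □

**Remark** By Proposition 4, each problem $\mathrm{Gap}(a,b)$ with fixed $a<b$ can be solved in time $2^{O(p)}\operatorname{poly}(L)$. Under ETH, the dependence on $p$ therefore changes from polynomial to nearly exponential at $b=(1+a)/2$.

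**Corollary 1** *For normalized instances with $p$ part of the input, $\gamma$ can be approximated within additive error $1/4$ in polynomial time. Approximation within any smaller constant is NP-hard.*

*Proof* By Proposition 3, $\gamma$ lies between $\max\{0,g(y^\circ)\}$ and $(1+g(y^\circ))/2$. This interval has length at most $1/2$, so its midpoint suffices. An approximation within a positive rational error $\varepsilon<1/4$ would solve $\mathrm{Gap}(0,2\varepsilon)$. □

## 5 Application to Exact Dual Characterizations

For our data, the containment $A\subseteq\{x:F(x)\cap-\operatorname{int}K=\emptyset\}$ of [3, Theorem 1] is equivalent to $g(0)\le0$. It is decided by one linear program. Passing from this containment to efficiency adds only the choice of $\bar y\in F(\bar x)$, and that choice is the source of the hardness.

**Theorem 4** [Complexity of weak and proper efficiency] *Deciding whether $\bar x$ is a weak (resp. proper) efficient solution is NP-complete on each of the following classes of instances:*

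*(i) $n=1$ and $p=2$, with $r$ unrestricted;*

*(ii) $n=1$ and $r=0$, with $p$ unrestricted.*

*Proof* Membership in NP is Proposition 2. Hardness follows from Proposition 5 and Lemma 4 in case (i), and from Theorem 3 with $a=0$ and $b=1/4$ in case (ii). In both reductions, $\bar x$ is a proper efficient solution for satisfiable formulas and is not a weak efficient solution otherwise. □

Together with Proposition 2, this settles every class obtained by imposing constant upper bounds on some of $n\ge1$, $p\ge1$ and $r\ge0$. Unless $\mathrm P=\mathrm{NP}$, the solvability of (1) has no equivalent form that can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, there is also no theorem of the alternative that gives polynomially verifiable certificates of polynomial length for its failure.

**Remark** NP-hardness holds for every fixed closed convex pointed cone $\widetilde K\subseteq\mathbb R^p$ with nonempty interior and $p\ge2$. Choose a rational $\tilde e\in\operatorname{int}\widetilde K$. Choose also an invertible rational matrix $R$ with $R\tilde e=e$ whose rows are strictly positive on $\widetilde K\setminus\{0\}$. Replace the map $F=F_{T,T'}$ of Proposition 5 by $R^{-1}F$. Each of its values is a polytope plus $\mathbb R_+\tilde e$, so the hypotheses of [3] still hold.

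If $T'\ne T$, the multiplier $R^\top\lambda^t$ certifies proper efficiency. If $T'=T$, then $F(0)-\eta e\subseteq F(1)$, because

$$(1-\tau)y^0+\tau y^1+(s-\eta)e=(1-\tau)(y^0-\eta e)+\tau y^1+(s-\tau\eta)e$$

and $s\ge\tau\ge\tau\eta$. So $\bar x$ is not a weak efficient solution.

The same construction limits the containers for which short dual certificates can exist. In the next result, the container is described in the same way as the feasible set.

**Corollary 2** *Let $S:=\mathbb R^2_+$, and let $G,G':\mathbb R^2\rightrightarrows\mathbb R^2$ be rational maps of the form (2) with nonempty compact values. Deciding whether*

$$\{x\in\mathbb R^2:G(x)\cap-S\ne\emptyset\}\subseteq\{x\in\mathbb R^2:G'(x)\cap-S\ne\emptyset\}$$

*is coNP-hard.*

*Proof* Take $T,T'$ from Proposition 5 with $p=2$. Its proof gives lifted descriptions of polynomial length for $Q:=\operatorname{conv}Y(T)$ and $Q':=\operatorname{conv}Y(T')$. Put $G(x):=Q-x$ and $G'(x):=Q'-x$. The containment becomes $Q+S\subseteq Q'+S$.

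It holds if $T'=T$. If $t\in T\setminus T'$, then (6) shows that $Y(t)\notin Q'+S$. Thus the containment holds exactly when the formula is unsatisfiable. □

## 6 Conclusions

For rational polyhedral data, the dual characterizations of weak and proper efficiency in [3] are NP-complete to test, although the underlying containment is a linear program. With normalized criteria and auxiliary variables, the optimal exponent of $1/\varepsilon$ for fixed $p\ge2$ is $(p-1)/2$ under SETH. For unbounded $p$, the fixed tolerances that can be separated in polynomial time are exactly those separated by the ideal point, unless $\mathrm P=\mathrm{NP}$. The lower bounds already hold with the feasible set $[0,1]$ and a closed characteristic cone, so they arise from the set-valued objective alone.
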